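# A SHORT PROOF OF THE MSE BOUND IN DENSITY ESTIMATION OF FINITE LÉVY MEASURES FOR DISCRETELY OBSERVED JUMP-DIFFUSIONS

Claude

*Autonomous unpublished manuscript*

Shimizu (2006) bounded the mean squared error of a thresholded kernel estimator of the Lévy density of a multidimensional jump-diffusion. The model has finitely many jumps in finite time, Lipschitz coefficients, an invertible jump coefficient and moments bounded in time, and it is sampled at high frequency over a growing horizon. We give a short, self-contained proof of that theorem, with the same sampling conditions, rate and constant. The proof rests on one pathwise inequality between the estimator and its continuously observed counterpart, and it needs no conditional moment or covariance estimates. The derivative of the inverse jump coefficient, which the original proof bounds by a constant, may grow polynomially in the state.

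*Key words and phrases:* Discrete observations, jump-diffusion, kernel estimator, Lévy density, MSE, pathwise comparison, threshold.

## 1. Introduction

Let $X$ be an $\mathbb R^k$-valued solution of

$$
dX_t=a(X_{t-})\,dt+b(X_{t-})\,dW_t+\int c(X_{t-},z)\{\mu(dt,dz)-f(z)\,dz\,dt\},\qquad X_0=x_0, \tag{1.1}
$$

on a filtered probability space. Here $W$ is a $k'$-dimensional Brownian motion, and $\mu$ is a Poisson random measure on $\mathbb R_+\times(\mathbb R^d\setminus\{0\})$ with intensity $f(z)\,dz\,dt$. The Lévy density $f$ is integrable. It is to be estimated from the values of $X$ on a grid of mesh $h_n\to0$ in $[0,T_n]$, where $T_n\to\infty$.

Shimizu (2006) retains the increments that exceed a threshold, converts them into estimated marks by inverting $c$, and smooths these with a kernel. Theorem 3.2 of that paper, its main result, bounds the MSE by an explicit constant times $T_n^{-2r/(2r+d)}$ asymptotically, when $f$ has smoothness $r$ and the grid is fine enough. The proof expands the bias and variance of a sum of dependent terms. It uses six conditional probability estimates adapted from Shimizu and Yoshida (2006), and five further lemmas that lead to a bound on the covariance of two summands. We know of no other proof of this theorem.

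Thresholds have also been studied path by path. Mancini (2009) used the Brownian modulus of continuity to show that, on a fixed horizon and under finite jump activity, a threshold eventually selects exactly the intervals that contain jumps. Mancini (2004) had earlier estimated individual jump sizes consistently on a growing horizon. Jacod (2008) and Clément, Delattre and Gloter (2014) found fixed-horizon limit laws for the error made in replacing jumps by increments.

For kernel methods on growing horizons, Ueltzhöfer (2013) proved consistency and a central limit theorem for the Lévy kernel of a recurrent Markov process, combining continuous-time results with estimates of the discretization error. Figueroa-López, Li and Nisen (2020) considered the jump density at the origin. Shimizu (2009), whose text we have not consulted, treats integral functionals of the Lévy measure.

Our proof borrows two ideas: Mancini's pathwise control of the continuous part, and Shimizu and Yoshida's classification of intervals by their number of jumps. Almost sure detection on a fixed horizon does not by itself bound an MSE on a growing one. What we add is inequality (5.3), which dominates the whole discretization error by functions of the Poisson measure alone, plus indicators of very unlikely events. The dependence among the increments of $X$ then never has to be analyzed. Apart from elementary facts, we use only the Burkholder–Davis–Gundy inequality.

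Section 2 lists the assumptions and Section 3 states the results. Section 4 compares the two proofs, and Section 5 gives ours in full. Appendix A, which the proof does not use, explains how one of the assumptions has to be read.

## 2. Notations and assumptions

The observation times are $t_i=ih_n$, $0\le i\le n$, with $h_n\to0$ and $T_n=nh_n\to\infty$. Put $I_i=(t_{i-1},t_i]$ and $\Delta X_i^n=X_{t_i}-X_{t_{i-1}}$. We write $\|\cdot\|_p$ for the norm of $L^p(P)$. Constants $C$ and $C_p$ may change between occurrences, but never depend on $n$, $i$ or $z$. For a multi-index $\alpha$, the symbols $|\alpha|$, $\alpha!$, $u^\alpha$ and $\partial^\alpha$ have their usual meanings.

Fix $r=m+l$, where $m\ge0$ is an integer and $0<l\le1$. The following are the assumptions of Shimizu (2006); on A 3, see Remark 2.1.

**A 1.** *The function $f$ is bounded and $m$ times differentiable on $\mathbb R^d$, with $|\partial^\alpha f(z)-\partial^\alpha f(z')|\le\ell|z-z'|^l$ for $|\alpha|=m$. Also $0<\lambda:=\int f<\infty$.*

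**A 2.** *The coefficients $a$ and $b$ are Lipschitz. The coefficient $c$ is known, and for some $\zeta$ with $\int\zeta^2f<\infty$,*

$$
|c(x,z)-c(x',z)|\le\zeta(z)|x-x'|,\qquad |c(x,z)|\le\zeta(z)(1+|x|).
$$

**A 3.** *For some $c_0>0$, $|c(x,z)|\ge c_0|z|$ for all $x,z$. Each $c(x,\cdot)$ has an inverse $c^{-1}(x,\cdot):\mathbb R^k\to\mathbb R^d$ whose derivative is bounded by $M(x)$, where $M\ge1$ is constant or, more generally, of polynomial growth.*

**A 4.** *$\sup_t\|X_t\|_p<\infty$ for every $p\ge1$.*

*Remark 2.1.* Shimizu (2006) asks for a bounded derivative "for each $x$", and bounds it by a nonrandom constant in proving formula (A.2) there. That is the case of constant $M$. Some control of $M$ is necessary: Appendix A shows that the theorem fails if $M(x)$ is merely finite for each $x$.

Let $(\tau_j,\epsilon_j)_{j\ge1}$ be the atoms of $\mu$ in order of time. Their counting process $N$ is Poisson with rate $\lambda$. The marks $\epsilon_j$ are i.i.d. with density $f/\lambda$ and are independent of $N$. We write $J_i=N_{t_i}-N_{t_{i-1}}$.

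## 3. The density estimation and optimal rate

### 3.1. Continuously observed case

Throughout, $K:\mathbb R^d\to\mathbb R$ is a kernel of order $(m,l)$. This means that $K$ is bounded and integrable, has a bounded derivative, and satisfies

$$
\int K=1,\qquad \int u^\alpha K(u)\,du=0\quad(1\le|\alpha|\le m),\qquad \int|u|^l|u^\alpha K(u)|\,du<\infty\quad(|\alpha|\le m).
$$

Define

$$
Q_1=\sum_{|\alpha|=m}\frac{\ell}{\alpha!}\int|u|^l|u^\alpha K(u)|\,du,\qquad Q_2=\sup_zf(z)\int K^2(u)\,du .
$$

A continuous record of $X$ on $[0,T]$ reveals the marks, and hence the estimator

$$
f_{T,\delta}(z)=\frac1{T\delta^d}\sum_{j=1}^{N_T}K\Big(\frac{z-\epsilon_j}{\delta}\Big).
$$

The next statement is the standard bias–variance bound behind Theorem 3.1 of Shimizu (2006). We include its proof.

**THEOREM 3.1.** *Under A 1, for all $T,\delta>0$,*

$$
\sup_zE|f_{T,\delta}(z)-f(z)|^2\le Q_1^2\delta^{2r}+\frac{Q_2}{T\delta^d}.
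$$

### 3.2. Discretely observed case

Fix $L>0$ and $\rho\in[0,1/2)$, and put $\Delta Z_i^n=c^{-1}(X_{t_{i-1}},\Delta X_i^n)$. Shimizu's estimator with bandwidth $\delta_n$ is

$$
f_n(z)=\frac1{T_n\delta_n^d}\sum_{i=1}^nK\Big(\frac{z-\Delta Z_i^n}{\delta_n}\Big)\mathbf 1_{\{|\Delta X_i^n|>Lh_n^\rho\}}.
$$

We compare it with $f_{T_n,\delta_n}$ on the same path.

**LEMMA 3.1.** *Assume A 1–A 4, and let $\rho<\beta<1/2$ and $0<\delta_n\le1$. Then, for all large $n$,*

$$
\Big\|\sup_z|f_n(z)-f_{T_n,\delta_n}(z)|\Big\|_2\le\frac{C}{T_n\delta_n^d}\Big(1+\frac{T_nh_n^\beta}{\delta_n}+T_nh_n^{\rho d}\Big). \tag{3.1}
$$

Under the conditions of the main theorem and for a suitable $\beta$, the bracket in (3.1) tends to one. The theorem then follows from the triangle inequality.

**THEOREM 3.2.** (Shimizu (2006), Theorem 3.2) *Assume A 1–A 4, and let $\delta_nT_n^{1/(2r+d)}\to\eta\in(0,\infty)$. Suppose that, for some $\nu$ with $0<\nu<\frac{2r+d}{2(2r+d+1)}$,*

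$$
T_nh_n^\nu=O(1),\qquad \delta_nh_n^{\rho-1/2}=O(1),\qquad T_nh_n^{1/2}\delta_n^{r-1}=o(1). \tag{3.2}
$$

*Then*

$$
\limsup_{n\to\infty}\ \sup_{z\in\mathbb R^d}T_n^{2r/(2r+d)}E|f_n(z)-f(z)|^2\le\eta^{2r}Q_1^2+\eta^{-d}Q_2. \tag{3.3}
$$

The right-hand side is the constant $D(\eta,f,K)$ of the original statement.

*Remark 3.1.* The third condition in (3.2) follows from the other hypotheses. Moreover, (3.3) remains true when all of (3.2) is replaced by the weaker condition

$$
h_n^\beta\delta_n^{-1}+h_n^{\rho d}=o(\delta_n^{r+d})\quad\text{for some }\beta\in(\rho,1/2). \tag{3.4}
$$

Both facts are proved in Subsection 5.3. For example, if $d=1$, $r=2$ and $\rho\ge3/8$, then (3.4) holds whenever $T_nh_n^\nu=O(1)$ for some $0<\nu<5/8$, whereas Theorem 3.2 asks for $\nu<5/12$.

## 4. Conclusion

The original proof computes the mean and variance of $f_n$, whose summands depend on one another through $X$. Here these moments are computed only for the compound Poisson sum $f_{T,\delta}$, for which they are explicit. The difference between the two estimators is bounded in absolute value before any expectation is taken.

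One inequality thus replaces the conditional probabilities of misclassification, the conditional moment expansions and the covariance estimate, that is, Lemmas 3.1 and A.1–A.5 of Shimizu (2006). It also shows why the constants in the continuous and discrete cases agree. Under the hypotheses of Theorem 3.2, the uniform distance between the two estimators is $O(T_n^{-2r/(2r+d)})$ in $L^2$, which is the square of the root-MSE rate.

## 5. Proofs

Conditioning on $N_T$ gives, whenever $\int g^2f<\infty$,

$$
E\sum_{j=1}^{N_T}g(\epsilon_j)=T\int gf,\qquad \operatorname{Var}\sum_{j=1}^{N_T}g(\epsilon_j)=T\int g^2f. \tag{5.1}
$$

### 5.1. The proof of Theorem 3.1

By (5.1) and a change of variables,

$$
Ef_{T,\delta}(z)=\int K(u)f(z-\delta u)\,du,\qquad \operatorname{Var}f_{T,\delta}(z)=\frac1{T\delta^d}\int K^2(u)f(z-\delta u)\,du\le\frac{Q_2}{T\delta^d}.
$$

Taylor's formula and A 1 (or A 1 alone if $m=0$) give

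$$
\Big|f(z-\delta u)-\sum_{|\alpha|\le m}\frac{(-\delta u)^\alpha}{\alpha!}\partial^\alpha f(z)\Big|\le\ell\,\delta^r|u|^l\sum_{|\alpha|=m}\frac{|u^\alpha|}{\alpha!}.
$$

The polynomial on the left integrates against $K$ to $f(z)$. Hence $|Ef_{T,\delta}(z)-f(z)|\le Q_1\delta^r$. ∎

### 5.2. The proof of Lemma 3.1

From now on we write $h,T,\delta$ for $h_n,T_n,\delta_n$. Take $n$ so large that $h\le1\le T$ and $h^\beta\le Lh^\rho$.

*The continuous part.* Put $\tilde a(x)=a(x)-\int c(x,z)f(z)\,dz$. Then (1.1) reads

$$
X_t=x_0+U_t+\sum_{\tau_j\le t}c(X_{\tau_j-},\epsilon_j),\qquad U_t=\int_0^t\tilde a(X_s)\,ds+\int_0^tb(X_{s-})\,dW_s .
$$

Let $\omega_i=\sup_{t\in I_i}|U_t-U_{t_{i-1}}|$. For predictable $H$ and $p\ge2$, the Burkholder–Davis–Gundy inequality (Revuz and Yor (1999), Chapter IV, §4), followed by Minkowski's inequality, gives

$$
\Big\|\sup_{t\in I_i}\Big|\int_{t_{i-1}}^tH_s\,dW_s\Big|\Big\|_p\le C_p\Big\|\int_{I_i}|H_s|^2ds\Big\|_{p/2}^{1/2}\le C_ph^{1/2}\sup_s\|H_s\|_p .
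$$

Both $\tilde a$ and $b$ grow at most linearly, so A 4 yields $\|\omega_i\|_p\le C_ph^{1/2}$. By the Cauchy–Schwarz inequality and A 4, a bound of the same form holds for $M(X_{t_{i-1}})\omega_i$. Markov's inequality with $p=4/(1/2-\beta)$ now shows that

$$
B_i:=\{M(X_{t_{i-1}})\,\omega_i>h^\beta\}\quad\text{satisfies}\quad P(B_i)\le Ch^4. \tag{5.2}
$$

*The pathwise inequality.* We have $T\delta^d(f_n-f_{T,\delta})=\sum_{i=1}^ne_i$, where

$$
e_i(z)=K\Big(\frac{z-\Delta Z_i^n}\delta\Big)\mathbf 1_{\{|\Delta X_i^n|>Lh^\rho\}}-\sum_{\tau_j\in I_i}K\Big(\frac{z-\epsilon_j}\delta\Big).
$$

Let $\kappa$ bound both $|K|$ and the Lipschitz constant of $K$, and put

$$
\psi(v)=\frac{h^\beta}{\delta}(1+\zeta(v))+\mathbf 1_{\{c_0|v|\le2Lh^\rho\}}.
$$

We claim that

$$
\sup_z|e_i(z)|\le3\kappa\Big(\mathbf 1_{B_i}+(J_i-1)^++\sum_{\tau_j\in I_i}\psi(\epsilon_j)\Big). \tag{5.3}
$$

The trivial bound $|e_i|\le\kappa(1+J_i)\le3\kappa\max(1,J_i-1)$ proves this if $B_i$ occurs, if $J_i\ge2$, or if $I_i$ contains a jump with $c_0|\epsilon_j|\le2Lh^\rho$. Suppose that none of these happens. Then $\omega_i\le h^\beta\le Lh^\rho$.

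If $J_i=0$, then $|\Delta X_i^n|\le\omega_i\le Lh^\rho$, so $e_i=0$.

If $J_i=1$, let $(\tau,\epsilon)$ be the atom in $I_i$ and put $x=X_{t_{i-1}}$. Then

$$
|\Delta X_i^n-c(X_{\tau-},\epsilon)|\le\omega_i,\qquad |X_{\tau-}-x|\le\omega_i .
$$

The jump is detected, since $|\Delta X_i^n|\ge c_0|\epsilon|-\omega_i>Lh^\rho$. Since $\epsilon=c^{-1}(x,c(x,\epsilon))$, A 3 and A 2 give

$$
|\Delta Z_i^n-\epsilon|\le M(x)\,|\Delta X_i^n-c(x,\epsilon)|\le M(x)\,\omega_i\,(1+\zeta(\epsilon))\le h^\beta(1+\zeta(\epsilon)).
$$

Thus $|e_i|\le\kappa\psi(\epsilon)$, and (5.3) is proved.

*Summation.* We sum each of the three terms of (5.3) over $i$. By (5.2),

$$
\Big\|\sum_i\mathbf 1_{B_i}\Big\|_2\le\sum_iP(B_i)^{1/2}\le Cnh^2=CTh .
$$

For the other two we use $\|Y\|_2\le|EY|+(\operatorname{Var}Y)^{1/2}$ and $\sqrt y\le1+y$. The variables $(J_i-1)^+$ are independent, and their first two moments are at most $E[J_i(J_i-1)]=\lambda^2h^2$. Hence

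$$
\Big\|\sum_i(J_i-1)^+\Big\|_2\le\lambda^2Th+(\lambda^2Th)^{1/2}\le C(1+Th).
$$

Since $f$ is bounded and $\int(1+\zeta)^2f<\infty$, we have $\int\psi^qf\le C\{(h^\beta/\delta)^q+h^{\rho d}\}$ for $q=1,2$. So (5.1) and $T\ge1$ give

$$
\Big\|\sum_{j=1}^{N_T}\psi(\epsilon_j)\Big\|_2\le T\int\psi f+\Big(T\int\psi^2f\Big)^{1/2}\le C\Big(1+\frac{Th^\beta}\delta+Th^{\rho d}\Big).
$$

As $h\le h^\beta/\delta$, adding the three bounds proves (3.1). ∎

### 5.3. The proof of Theorem 3.2

Put $\gamma=\nu(2r+d+1)/(2r+d)$, so that $\gamma<1/2$. Since $\delta\asymp T^{-1/(2r+d)}$ and $T=O(h^{-\nu})$, we have $T/\delta=O(h^{-\gamma})$. Choose $\beta$ with $\max(\gamma,\rho)<\beta<1/2$. Then

$$
\frac{Th^\beta}{\delta}\to0,\qquad Th^{\rho d}\le Th^\rho=\delta h^{\rho-1/2}\cdot\frac{Th^{1/2}}\delta\to0. \tag{5.4}
$$

Put $v_n=T^{r/(2r+d)}$, so that $T\delta^d\asymp v_n^2$. Lemma 3.1 gives

$$
v_n\sup_z\|f_n(z)-f_{T,\delta}(z)\|_2=O(1/v_n)\to0.
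$$

By the triangle inequality and Theorem 3.1,

$$
v_n\sup_z\|f_n(z)-f(z)\|_2\le v_n\Big(Q_1^2\delta^{2r}+\frac{Q_2}{T\delta^d}\Big)^{1/2}+o(1)\longrightarrow\big(\eta^{2r}Q_1^2+\eta^{-d}Q_2\big)^{1/2}.
$$

Squaring gives (3.3). ∎

For Remark 3.1, note that (5.4) did not use the third condition in (3.2), and that it implies both that condition and (3.4). Under (3.4), the right-hand side of (3.1) is $o(\delta^r)=o(1/v_n)$, which is all that the last display needs.

## Appendix A

This example shows that (3.3) can fail if the bound $M(x)$ in A 3 is only required to be finite for each $x$.

Let $k=k'=d=1$, $m=0$ and $r=1$. Let $f$ be a smooth probability density supported in $[3,4]$, and $K$ one supported in $[-1,1]$. Take $h=n^{-10/13}$, $\delta=h^{1/10}$ and $\rho=2/5$. Then $T=h^{-3/10}$ and $\eta=1$, and (3.2) holds with $\nu=3/10$.

Choose a smooth nondecreasing $g$ with $g(z)=z$ outside $(1,6)$ and $g=3$ on $[2,5]$. Set

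$$
s(x)=e^{-x^4},\qquad c(x,z)=g(z)+s(x)z,\qquad b=1,\qquad x_0=0,
$$

and choose $a$ so that $\tilde a(x)=-x$. Then A 1 and A 2 hold with $\zeta(z)=C|z|$. Also $|c(x,z)|\ge|z|/6$, and the derivative of $c^{-1}(x,\cdot)$ is bounded by $e^{x^4}$.

The jumps of $X$ lie in $[3,7]$. With $G_t=\int_0^te^{u-t}dW_u$, it follows that

$$
0\le X_t-G_t\le7\sum_{\tau_j\le t}e^{\tau_j-t}.
$$

Splitting this sum over unit time intervals gives A 4. The Gaussian tail of $G$ also gives, for $t_{i-1}\ge1$ and large $n$,

$$
\pi_i:=P\{s(X_{t_{i-1}})\le h\}\ge P\{G_{t_{i-1}}\ge(\log(1/h))^{1/4}\}\ge e^{-C\sqrt{\log(1/h)}}. \tag{A.1}
$$

Write $x=X_{t_{i-1}}$ and

$$
A_i=\{\Delta Z_i^n\in[2,5]\}=\{2s(x)\le\Delta X_i^n-3\le5s(x)\}.
$$

We split $A_i$ into three parts. The bound $\|\omega_i\|_p\le C_ph^{1/2}$ is available, since its proof did not use A 3.

1. If $J_i\ne1$, then $J_i\ge2$ or $\omega_i\ge3$. This has probability $O(h^2)$.
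2. The event $\{J_i=1,\ s(x)>h\}$ has probability at most $h(1-\pi_i)$.
3. If $J_i=1$ and $s(x)\le h$, then $s(X_{\tau-})\le2h+C\omega_i^2$, because $\sqrt s$ is Lipschitz. With $\Delta W_i=W_{t_i}-W_{t_{i-1}}$, we have
$$\Delta X_i^n-3=\Delta W_i-\int_{I_i}X_u\,du+s(X_{\tau-})\epsilon .$$
On $A_i$, therefore, $|\Delta W_i|\le R_i:=C(h+\omega_i^2+\int_{I_i}|X_u|\,du)$, and $\|R_i\|_5\le Ch$. Since $W$ and $N$ are independent, this part has probability at most
$$hP\{|\Delta W_i|\le h^{3/4}\}+P\{R_i>h^{3/4}\}=O(h^{5/4}).$$

The choice of $K$ gives $\int_3^4f_n\le T^{-1}\sum_i\mathbf 1_{A_i}$. Hence

$$
\sup_z\|f_n(z)-f(z)\|_2\ge\int_3^4(f-Ef_n)\ge\frac1n\sum_{i=1}^n\pi_i-Ch^{1/4}.
$$

By (A.1), this eventually exceeds every fixed positive power of $h$. The left-hand side of (3.3) is therefore infinite.
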